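\documentclass[aps,pre,onecolumn,10pt,a4paper,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Sol}{\mathcal S}
\newcommand{\Ball}{\mathbb B}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\toP}{\xrightarrow{\mathbb P}}

\begin{document}
\title{Isolation and Nearest-Neighbor Distance in Logarithmic-Width $K$-SAT\\
from a Single Volume Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider random $K$-SAT with $K=\lceil(1+\varepsilon)\log_2N\rceil$, for fixed $\varepsilon>0$, at a fixed fraction $\theta$ of the threshold density. Zhao proved that for $1/(1+\varepsilon)<\theta<1$ almost every solution lies at distance at least $(H_2^{-1}(\theta)-o(1))N$ from all others, where $H_2$ is binary entropy, and matched this bound on a high-density subinterval. We give a shorter proof, which matches the bound for every $1/(1+\varepsilon)<\theta<1$. It rests on one estimate: given one solution, the expected number of further solutions in a set is controlled by the size of that set. Applied to three Hamming balls, the estimate yields concentration of the solution count, isolation, and a covering property of the solution set. The covering property replaces the second moment on a distance shell, so that no survival probability of three assignments is needed. The one result imported for the distance law is the bounded-differences inequality. We also recover the count of adjacent solution pairs and the separation of solutions in the critical window.
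\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Logarithmic-width random $K$-SAT is the ensemble behind the self-referential construction of Fang et al.~\cite{FLL26}. Zhao~\cite{Z26} described its solution space below the satisfiability threshold. Above an explicit density, a typical solution is at linear distance from every other solution, although exponentially many pairs of solutions differ in a single coordinate. The typical distance was identified on part of this regime, and the rest was left open. We give a short proof of these results that applies to the whole regime.

\paragraph{Counting at growing width.}
Frieze and Wormald~\cite{FW05} located the threshold by the second-moment method when $K-\log_2N\to\infty$. Coja-Oghlan and Frieze~\cite{CF08} and Fang et al.~\cite{FLL26} obtained Poisson limits for the critical solution count, and Liu and Zhao~\cite{LZ26} found the exact width condition for such a limit. The collision estimates in~\cite{Z26,LZ26} divide the possible Hamming distances into four or five ranges. In~\cite{Z26}, isolation and the distance law each require one more decomposition of this kind.

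\paragraph{Isolation in other models.}
Isolated solutions occur in locked constraint satisfaction problems~\cite{ZM08} and in the symmetric binary perceptron~\cite{PX21}. The usual proof examines a planted solution and then passes to a uniform one, following Achlioptas and Coja-Oghlan~\cite{AC08}. Gong and Li~\cite{GL26} treated general perceptrons without this passage, using Poissonization and the FKG inequality. We keep planting, because the theorem also asserts the size of the solution set, and concentration of that size makes the passage immediate.

\paragraph{Results.}
Fix $\varepsilon>0$ and put
\[
 K=\lceil(1+\varepsilon)\log_2N\rceil,\qquad p=2^{-K},\qquad q=1-p,\qquad
 M_c=\frac{N\ln2}{\ln(1/q)}.
\]
The formula has $N$ variables and $M=\lfloor\theta M_c\rfloor$ independent uniform clauses, with $0<\theta<1$ fixed. Let $r_\theta\in(0,1/2)$ solve $H_2(r_\theta)=\theta$. The following statements hold with high probability.
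\begin{enumerate}
\item \emph{Isolation and the distance law.} If $\theta>1/(1+\varepsilon)$, there are $2^{(1-\theta)N+o(N)}$ solutions, and almost all of them have their nearest neighbor at distance $(r_\theta+o(1))N$ (Theorems~\ref{thm:macro} and~\ref{thm:nearest}). This contains Theorems III.3 and III.6 of~\cite{Z26}. The latter gives the exact distance under the further condition $\theta\ge\theta_\varepsilon$ for an explicit $\theta_\varepsilon$; at $\varepsilon=1$ it leaves open the interval $1/2<\theta<\theta_\varepsilon\approx0.676$.
\item \emph{Adjacent pairs.} For every fixed $0<\theta<1$, exponentially many pairs of solutions are adjacent. If $\theta>1/(1+\varepsilon)$, their endpoints form a fraction $N^{1-\theta(1+\varepsilon)+o(1)}$ of all solutions (Theorem~\ref{thm:edges} and Proposition~\ref{prop:rare}). These are Theorem IV.1 and Proposition IV.2 of~\cite{Z26}.
\end{enumerate}

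\paragraph{Geometric interpretation.}
An assignment survives with probability about $2^{-\theta N}$, and a ball of radius $r_\theta N$ has about $2^{\theta N}$ points. Smaller balls around a solution should therefore contain no other solution, and larger balls should contain one. Our volume bound gives the first statement directly. It also shows that the balls of radius $r_\theta N$ around the solutions overlap very little. They then cover a fraction $2^{-o(N)}$ of the cube, and slightly larger balls cover almost all of it. Planting a solution only removes clauses, so the planted solution also has another solution at about this distance.

The individual devices are classical. Second-moment covering arguments are standard for random codes~\cite{CHLL97}. The enlargement step is the blowing-up lemma of Ahlswede, G\'acs, and K\"orner~\cite{AGK76}. Upgrading a weak second-moment bound by concentration goes back to Frieze~\cite{F90}. Planting by deletion of clauses is used for Poisson approximation in~\cite{LZ26}. Our contribution is the volume bound, with its short proof, and the reduction of the distance law to covering.

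Section~\ref{sec:model} proves the volume bound and counts solutions. Section~\ref{sec:isolation} completes the proof of isolation and of the distance law. Section~\ref{sec:rare} treats adjacent pairs and the critical window, Section~\ref{sec:comparison} compares the two proofs, and Section~\ref{sec:conclusion} lists what remains open.

\section{Random ensemble, volume bound, and solution count}\label{sec:model}
\subsection{Solutions, balls, and conditioning}
Each clause of $F$ is formed from a uniform $K$-subset of the variables and a uniform sign pattern. Let $\Sol=\Sol(F)\subseteq\{0,1\}^N$ be the set of solutions and $X=|\Sol|$. Since $q^{M_c}=2^{-N}$, the choice $M=\lfloor\theta M_c\rfloor$ gives
\begin{equation}\label{eq:first}
 q^M=2^{-\theta N+o(1)},\qquad \mu:=\E X=2^Nq^M=2^{(1-\theta)N+o(1)}.
\end{equation}
Write $d_H$ for Hamming distance, with $d_H(u,\varnothing)=\infty$, and let
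\[
 R_F(s)=d_H(s,\Sol\setminus\{s\}).
\]
A fraction of the solutions is read as zero when $X=0$. Limits are taken as $N\to\infty$, and all error terms are uniform in the assignments and sets involved.

The closed ball with center $u$ and radius $r$ is $\Ball(u,r)$. For $0<x\le1/2$ its volume satisfies the standard bounds
\[
 2^{H_2(x)N-O(\ln N)}\le|\Ball(u,xN)|\le2^{H_2(x)N}.
\]
We write $\Pp_s$ and $\E_s$ for probability and expectation given $s\in\Sol$. Under $\Pp_s$ the clauses are independent and uniform among those satisfied by $s$.

\subsection{Pair and volume estimates}
Let $d_H(s,t)=h\ge1$. A clause falsified by $t$ is also falsified by $s$ exactly when it avoids the $h$ coordinates where they differ. This has conditional probability
\begin{equation}\label{eq:rho}
 \rho(h)=\frac{\binom{N-h}K}{\binom NK}\le\Bigl(1-\frac hN\Bigr)^K\le e^{-Kh/N}\le\frac1{1+Kh/N}.
\end{equation}
Since $p/q\ge\ln(1+p/q)=\ln(1/q)$, the usual pair formula gives
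\begin{equation}\label{eq:pair}
 \Pp_s(t\in\Sol)=\Bigl(1-\frac pq\,(1-\rho(h))\Bigr)^M\le q^{M(1-\rho(h))}.
\end{equation}

\begin{lemma}[Volume bound]\label{lem:volume}
Fix $0<\theta\le1$ and let $M=(\theta+o(1))M_c$. There is a sequence $E_N\le2^{o(N)}$ such that, for every $s$ and every set $A\subseteq\{0,1\}^N\setminus\{s\}$,
\begin{equation}\label{eq:volume}
 \E_s|A\cap\Sol|\le E_N+|A|\,2^{-\theta N+o(N)}.
\end{equation}
If $\theta>1/(1+\varepsilon)$, then $E_N\to0$.
\end{lemma}
\begin{proof}
Here $q^M=2^{-(\theta+o(1))N}$. Put $\ell=N/\sqrt K$. At distances $h>\ell$ we have $\rho(h)\le K^{-1/2}\to0$, so each point contributes at most $2^{-\theta N+o(N)}$ by~\eqref{eq:pair}. This proves~\eqref{eq:volume} with
\[
 E_N=\sum_{1\le h\le\ell}\binom Nh q^{M(1-\rho(h))}\le2^{H_2(K^{-1/2})N}=2^{o(N)}.
\]
For $1\le h\le\ell$, the last bound in~\eqref{eq:rho} and $\binom Nh\le N^h$ give
\begin{equation}\label{eq:key}
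 \frac{\log_2\binom Nh}{N(1-\rho(h))}
 \le\frac{\log_2\binom Nh}{N}+\frac{\log_2\binom Nh}{Kh}
 \le H_2(K^{-1/2})+\frac1{1+\varepsilon}.
\end{equation}
The right side tends to $1/(1+\varepsilon)$. If $\theta(1+\varepsilon)>1$, there is therefore a constant $c>0$ such that $q^{M(1-\rho(h))}\le\binom Nh^{-1-c}$ for all these $h$, once $N$ is large. As $\binom Nh\ge(N/h)^h\ge K^{h/2}$, we obtain $E_N\le\sum_{h\ge1}K^{-ch/2}\to0$.
\end{proof}

Adding the point $s$ itself, we have for every set $A$ and every fixed $0<\theta\le1$
\begin{equation}\label{eq:coarse}
 \E_s|A\cap\Sol|\le2^{o(N)}\bigl(1+|A|\,2^{-\theta N}\bigr).
\end{equation}

\subsection{Concentration and transfer}
From now on $M=\lfloor\theta M_c\rfloor$ unless stated otherwise. Fix $0<\gamma<1/2$ with $(1-\gamma)^{1+\varepsilon}<1/2$, so that
\begin{equation}\label{eq:gamma}
 N(1-\gamma)^K\to0.
\end{equation}

\begin{proposition}[Solution count]\label{prop:count}
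For fixed $0<\theta<1$, $X/\mu\toP1$.
\end{proposition}
\begin{proof}
Since $\theta<1$ and $H_2(\gamma)<1$, equation~\eqref{eq:coarse} gives
\begin{equation}\label{eq:near}
 \E_s|\Ball(s,\gamma N)\cap\Sol|\le2^{o(N)}\bigl(1+2^{(H_2(\gamma)-\theta)N}\bigr)\le\mu\,e^{-\Omega(N)}.
\end{equation}
Outside this ball $q^{-M\rho(h)}\le2^{N(1-\gamma)^K}\to1$, so by~\eqref{eq:pair} each point contributes at most $(1+o(1))q^M$. Hence $\E_sX\le(1+o(1))\mu$ and
$\E X^2=\sum_sq^M\E_sX\le(1+o(1))\mu^2$. Chebyshev's inequality applies.
\end{proof}

\begin{corollary}[Transfer]\label{cor:transfer}
Fix $0<\theta<1$. If a property of $(F,s)$ has $\Pp_s$-probability $1-o(1)$ uniformly in $s$, then the fraction of solutions with this property tends to one in probability.
\end{corollary}
\begin{proof}
The number of solutions without it has mean $\sum_sq^M\,o(1)=o(\mu)$. Use Markov's inequality and $X/\mu\toP1$.
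\end{proof}

\section{Isolation and nearest-neighbor distance of typical solutions}\label{sec:isolation}
\subsection{The isolation radius}
\begin{theorem}[Macroscopic isolation]\label{thm:macro}
Fix $1/(1+\varepsilon)<\theta<1$ and $0<\delta<r_\theta$. Then
\[
 \frac1X\bigl|\{s\in\Sol:R_F(s)>\delta N\}\bigr|\toP1,\qquad
 \frac{\log_2X}N\toP1-\theta.
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:volume} with $A=\Ball(s,\delta N)\setminus\{s\}$ gives
\[
 \Pp_s(R_F(s)\le\delta N)\le E_N+2^{(H_2(\delta)-\theta)N+o(N)}\to0.
\]
The two assertions follow from Corollary~\ref{cor:transfer} and Proposition~\ref{prop:count}.
\end{proof}

\subsection{Solutions near a prescribed assignment}
We use the bounded-differences inequality~\cite[Lemma 1.2]{M89}. If $f:\{0,1\}^N\to\mathbb R$ changes by at most one under each single flip, and $\bar f$ is its average, then for $y>0$
\begin{equation}\label{eq:mcd}
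 2^{-N}\bigl|\{u:|f(u)-\bar f|\ge y\}\bigr|\le2e^{-2y^2/N}.
\end{equation}

\begin{proposition}[Covering]\label{prop:cover}
Fix $0<\theta<1$ and $\eta>0$. Under the unconditioned law, uniformly in $u\in\{0,1\}^N$,
\[
 \Pp\bigl(d_H(u,\Sol)\le(r_\theta+\eta)N\bigr)\to1.
\]
\end{proposition}
\begin{proof}
Let $Z(u)=|\Ball(u,r_\theta N)\cap\Sol|$. The ball has volume $V=2^{\theta N+o(N)}$, so~\eqref{eq:coarse} gives
\[
 \E Z(u)^2=\sum_{s\in\Ball(u,r_\theta N)}q^M\,\E_sZ(u)\le Vq^M2^{o(N)}=2^{o(N)}.
\]
By Markov's inequality, $\sum_uZ(u)^2\le2^{N+o(N)}$ with high probability. By Proposition~\ref{prop:count}, also $\sum_uZ(u)=XV\ge2^{N-o(N)}$ with high probability. For a formula with both properties, Cauchy--Schwarz yields
\begin{equation}\label{eq:weak}
 |\{u:Z(u)>0\}|\ge\frac{\bigl(\sum_uZ(u)\bigr)^2}{\sum_uZ(u)^2}\ge2^{N-o(N)}.
\end{equation}

Fix such a formula and apply~\eqref{eq:mcd} to $f(u)=d_H(u,\Sol)$. Outside an exceptional fraction $2e^{-\eta^2N/2}$ of the cube, all values of $f$ lie within $\eta N/2$ of $\bar f$, and hence within $\eta N$ of one another. By~\eqref{eq:weak}, for large $N$ some nonexceptional point has $f\le r_\theta N$. Thus every nonexceptional point has $f\le(r_\theta+\eta)N$.

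It follows that $\Pp(d_H(u,\Sol)>(r_\theta+\eta)N)$ tends to zero on average over $u$. This probability does not depend on $u$, because negating a variable in all clauses preserves the law of $F$.
\end{proof}

\subsection{The distance law}
\begin{theorem}[Nearest-neighbor law]\label{thm:nearest}
Fix $1/(1+\varepsilon)<\theta<1$. For every $\eta>0$,
\[
 \frac1X\bigl|\{s\in\Sol:|R_F(s)/N-r_\theta|<\eta\}\bigr|\toP1.
\]
\end{theorem}
\begin{proof}
Theorem~\ref{thm:macro} is the lower bound. For the upper bound, choose $\theta'\in(\theta,1)$ with $r_{\theta'}<r_\theta+\eta/2$, and put $M'=\lfloor\theta'M_c\rfloor$. Fix $s$ and draw an infinite sequence of independent uniform clauses. Let $F'$ consist of the first $M'$ clauses, and let $F$ consist of the first $M$ clauses that $s$ satisfies. Then $F'$ is an unconditioned formula at density $\theta'$, and $F$ has law $\Pp_s$.

The number of clauses of $F'$ falsified by $s$ has mean $pM'=o(M'-M)$. With high probability it is at most $M'-M$, and then $F$ is a subformula of $F'$. Also $\Pp(s\in\Sol(F'))=q^{M'}\to0$. So with high probability $\Sol(F')\subseteq\Sol(F)\setminus\{s\}$, and Proposition~\ref{prop:cover} at density $\theta'$ gives
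\[
 R_F(s)\le d_H(s,\Sol(F'))\le(r_{\theta'}+\eta/2)N<(r_\theta+\eta)N
\]
with high probability. Corollary~\ref{cor:transfer} completes the proof.
\end{proof}

\section{Adjacent pairs and critical separation}\label{sec:rare}
The results of this section are due to Zhao~\cite{Z26} and are not needed for the distance law. We show that Lemma~\ref{lem:volume} also replaces the collision estimate in their proofs.

\subsection{Adjacent pairs and their weight}
Put $b=Kp/(Nq)$ and $d_N=N(1-b)^M$. By~\eqref{eq:pair}, a given neighbor of $s$ is a solution with $\Pp_s$-probability $(1-b)^M$. Since $p/(q\ln(1/q))=1+O(p)$, we have $Mb=\theta K\ln2+o(1)$ and $Mb^2=o(1)$. Hence
\begin{equation}\label{eq:b}
 (1-b)^M=(1+o(1))\,2^{-\theta K},\qquad d_N=N^{1-\theta(1+\varepsilon)+o(1)}.
\end{equation}

\begin{theorem}[Solution edges]\label{thm:edges}
Fix $0<\theta<1$. Let $Y_i$ be the number of pairs of solutions that differ only in coordinate $i$. Then
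\[
 \nu_N:=\E Y_i=\tfrac12\mu(1-b)^M=2^{(1-\theta)N-\theta K-1+o(1)},\qquad
 \E(Y_i/\nu_N-1)^2\to0.
\]
In particular, with high probability the minimum distance between distinct solutions is one.
\end{theorem}
\begin{proof}
The mean follows from~\eqref{eq:first} and~\eqref{eq:b}. Label each edge in direction $i$ by its endpoint with $i$th coordinate zero. By~\eqref{eq:near}, ordered pairs of edges with labels at distance at most $\gamma N$ contribute at most $\mu^2e^{-\Omega(N)}=o(\nu_N^2)$ to $\E Y_i^2$.

Say that a clause hits an edge if an endpoint falsifies it, and let $\sigma\le2p$ be the probability of this event. For labels at distance greater than $\gamma N$, a union bound over the four pairs of endpoints shows that a clause hits both edges with probability $v\le4p(1-\gamma)^K$. Since $Mp\le N\ln2$, equation~\eqref{eq:gamma} gives $Mv\to0$. Both edges therefore survive with probability
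\[
 (1-2\sigma+v)^M\le(1-\sigma)^{2M}e^{Mv/(1-\sigma)^2}=(1+o(1))(1-\sigma)^{2M}.
\]
These pairs contribute at most $(1+o(1))\nu_N^2$.
\end{proof}

The next deduction is the one in~\cite{Z26}, included for completeness.
\begin{proposition}[Weight of the endpoints]\label{prop:rare}
Fix $1/(1+\varepsilon)<\theta<1$, and let $B(F)$ be the number of solutions adjacent to another solution. Then $B(F)=(1+\op(1))\mu d_N$ and $B(F)/X=(1+\op(1))d_N$.
\end{proposition}
\begin{proof}
Let $D(s)$ be the number of solutions adjacent to $s$. The quantity $\E|Y_i/\nu_N-1|$ is independent of $i$ and tends to zero, so
\[
 \sum_{s\in\Sol}D(s)=2\sum_iY_i=(1+\op(1))\mu d_N.
\]
This sum exceeds $B(F)$ by an amount between zero and $\sum_{s\in\Sol}D(s)(D(s)-1)$. A clause satisfied by $s$ excludes the neighbor in direction $i$ only if its sole true literal is on variable $i$, so it excludes at most one neighbor. The last sum thus has mean $\mu N(N-1)(1-2b)^M\le\mu d_N^2=o(\mu d_N)$. Markov's inequality and Proposition~\ref{prop:count} give the result.
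\end{proof}

\subsection{The critical window}
\begin{proposition}[Critical separation]\label{prop:critical}
Fix $\tau\in\mathbb R$ and $0<\delta<1/2$, and take $M=\lfloor(N\ln2+\tau)/\ln(1/q)\rfloor$. With high probability, all distinct $s,t\in\Sol$ satisfy $|d_H(s,t)/N-1/2|\le\delta$.
\end{proposition}
\begin{proof}
For each $s$, the assignments $t\ne s$ violating the inequality form a set of size at most $2^{H_2(1/2-\delta)N+1}$. Lemma~\ref{lem:volume} with $\theta=1$ shows that this set contains $o(1)$ solutions in $\Pp_s$-expectation. Since $\E X\to e^{-\tau}$, the expected number of violating pairs of solutions is $o(1)$.
\end{proof}

In this window $X$ converges in law to a Poisson variable of mean $e^{-\tau}$~\cite[Theorem 4]{FLL26}. The proposition therefore remains true conditional on $X\ge2$, as in Theorem IV.3 of~\cite{Z26}.

\section{Discussion: covering and the shell second moment}\label{sec:comparison}
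\subsection{One estimate in place of three}
The proof of the distance law in~\cite{Z26} contains three separate calculations. The collision sum is split into four ranges of distance and the isolation sum into three. The shell second moment uses three more ranges, together with survival probabilities of three assignments and a large-deviation formula for distances within a shell.

Here all three are replaced by Lemma~\ref{lem:volume}, applied to balls of radii $\gamma N$, $\delta N$, and $r_\theta N$. The lemma needs only one cutoff because~\eqref{eq:key} separates the two constraints on a nearby solution. Its first term is the entropy of the shell, which is negligible below the cutoff. Its second term is the entropy per flipped coordinate divided by $K$, which produces the threshold $1/(1+\varepsilon)$. The additional steps are the inequality~\eqref{eq:mcd} and the clause coupling in Theorem~\ref{thm:nearest}.

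\subsection{Removal of the density restriction}
Two typical points on a shell of radius $xN$ lie at distance about $2x(1-x)N$. To obtain a second-moment ratio $1+o(1)$, the shell argument asks that $N\rho\to0$ at this distance, which it ensures by assuming
\[
 \bigl(1-2x(1-x)\bigr)^{1+\varepsilon}<\tfrac12.
\]
Imposing this for all $x\in(r_\theta,1/2)$ is the restriction $\theta\ge\theta_\varepsilon$. The covering argument tolerates a factor $2^{o(N)}$ in the second moment of a ball count. It therefore needs only $\rho\to0$, which holds at every linear distance.

The same tolerance limits its output. It does not give relative concentration of the number of solutions on an individual shell, which Lemma III.5 of~\cite{Z26} proves under the displayed condition and $H_2(x)>\theta$. That auxiliary lemma is neither used nor reproved here.

\section{Conclusion}\label{sec:conclusion}
For $K=\lceil(1+\varepsilon)\log_2N\rceil$ and every fixed $1/(1+\varepsilon)<\theta<1$, a typical solution has its nearest neighbor at distance $H_2^{-1}(\theta)N+o(N)$. Both sides of this law follow from one bound on the expected number of solutions in a set. The interval cannot be extended downward, since for fixed $0<\theta<1/(1+\varepsilon)$ a typical solution has a neighbor at distance one~\cite[Proposition III.2]{Z26}. This settles the first of the closing questions in~\cite{Z26}. The other two, on the density at which adjacent pairs vanish and on the geometry at $K\sim\log_2N$, are not addressed here. Nor is the typical entropy of an individual shell outside the range of the shell second moment.

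\section*{Data availability}
No data were generated or analyzed.

\end{document}
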